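# Efficient Network Sharing with a One-Bit Adjustable Alarm

Claude

*Autonomous unpublished manuscript*

**Abstract.** The DeNUM Mechanism of Zhang and Huang solves decomposable network utility maximization (NUM) problems among strategic agents with private utilities and constraints. It monitors every agent's influence on every constraint, and their alternative without such monitoring gives up full implementation and budget balance. We show that one bit of monitoring is enough. In our Alarm Mechanism, agents simultaneously choose messages and hidden actions. The messages determine a set point for each constraint, and the designer learns only whether all aggregate loads respect their set points. We assume that this test is noiseless, that overloads are physically possible, and that the problem has Lagrange multipliers, as convex problems satisfying Slater's condition do. Then a pure Nash equilibrium exists, and every equilibrium, pure or mixed with finite second moments, is efficient and budget balanced. If agents can be excluded and idleness is feasible, the equilibrium outcomes are exactly the efficient, balanced and individually rational ones. With at least three agents the mechanism never runs a deficit, and a variant with three readings is balanced at every strategy profile. Among deterministic mechanisms with pure equilibria, both numbers of readings are optimal, and no message-independent monitor with finitely many readings suffices.

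**Index Terms:** Mechanism design, network utility maximization, hidden actions, full implementation.

## I. Introduction

### A. Motivations

A broker of shared network resources rarely knows how much each participant values them, or how a participant's decisions translate into load. Zhang and Huang [1] handled both kinds of private information. Their main theorem states that the DeNUM Mechanism has an equilibrium and that all of its equilibria maximize the network utility. The equilibria are also budget balanced and, when agents can be excluded and idleness is feasible, individually rational.

The theorem assumes *monitorable influence*: each agent's contribution to each constraint can be measured, so that individual budgets can be enforced. Attribution is often the hard part of monitoring. A receiver can detect excessive interference without identifying its sources, and a feeder can detect an overload without metering each customer.

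For such systems, [1] offers the dynamic DyDeNUM Mechanism. It does not balance the budget or exclude inefficient equilibria. It also evaluates each agent's utility at her reported demand, so it presumes that she does what she reports. This leaves the following question.

**Question.** *How much must a designer observe to make every equilibrium efficient, budget balanced and individually rational, when actions are hidden and utilities and constraints are private?*

### B. Solution Approach and Contributions

We replace all individual meters by one overload alarm. It does not reveal who caused an overload, which constraint was affected, or how large the overload was. Its set points, however, are adjustable. Each agent can move them at unit prices proposed by other agents, so she faces a price for her own load although nobody measures it. A separate rule for the fine prevents the alarm from ringing in equilibrium.

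Our results concern a noiseless monitor, simultaneous moves, and constraints that can physically be violated. The implementation results assume that Lagrange multipliers exist.

- *Full implementation with one bit.* The main theorem of [1] remains true when one aggregate bit replaces individual monitoring. It also extends to mixed equilibria with finite second moments, and needs neither differentiability nor strict concavity (Theorem 1).
- *Exact set of outcomes.* Under the participation assumptions of [1], the equilibrium outcomes are exactly those that are efficient, balanced and individually rational (Theorem 2).
- *Balance off equilibrium.* With at least three agents, taxes sum to zero whenever the alarm is silent, and there is never a deficit (Proposition 2). A monitor with three readings gives balance at every profile (Theorem 3).
- *Matching impossibility results.* For deterministic mechanisms with pure equilibria, neither number of readings can be reduced, and a finite monitor must be adjustable (Proposition 1).
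- *Approximation and computation.* Approximate pure equilibria are nearly optimal for nearby capacities (Proposition 3). For strictly concave problems, a distributed algorithm converges to an equilibrium (Proposition 4).

**Table I. Mechanisms for decomposable NUM problems.** Agent $i$ influences the constraints in $\mathcal N_i$, and $I$ is the number of agents.

| Mechanism | Monitoring | Equilibria shown to be efficient | Budget balance | Real numbers sent by $i$ |
|---|---|---|---|---|
| DeNUM [1] | every individual influence | all pure | in equilibrium | $2\lvert\mathcal N_i\rvert$ |
| DyDeNUM [1] | actions taken to equal reports | one | not guaranteed | a sequence |
| **Alarm** | one aggregate bit | all pure and mixed | in equilibrium; whenever silent if $I\ge3$ | $\lvert\mathcal N_i\rvert+3$ and a flag |
| **Two-Group** ($I\ge3$) | three readings | all pure and mixed | always | at most $2\lvert\mathcal N_i\rvert+3$ and a flag |

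Two features of DeNUM are not retained. Our mechanisms deter overloads but do not prevent them off equilibrium. They also allow every individually rational division of the surplus, whereas DeNUM selects a competitive one.

Section II discusses related work, Section III gives an example, and Section IV presents the model and the impossibility results. Sections V and VI treat the Alarm Mechanism and its algorithm. Section VII treats the Two-Group Mechanism, and Section VIII concludes. The longer proofs are in the Appendix.

## II. Literature Review

### A. Mechanism Design for NUM Problems

Sinha and Anastasopoulos [2] fully implement the optimum under linear constraints, and Heydaribeni and Anastasopoulos [3] do so with local communication. Garjani, Shokri and Kebriaei [4] recently obtained a unique efficient equilibrium and stochastic learning guarantees for strongly concave utilities. For pollution rights, Duggan and Roberts [5] cover mixed strategies and balance off equilibrium. In all of these works, the mechanism assigns each agent her quantity. The large-scale mechanism of Zhang and Vasal [6] retains the monitoring assumption of [1].

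### B. Incentives under Aggregate Monitoring

Holmström [7] showed that a group penalty can support efficient team effort and that budget balance obstructs it. Our collective fine is his device, and Proposition 1(iii) adapts his argument. Segerson [8] proposed charging every polluter for aggregate pollution. Closest to our aim, Figuières and Willinger [9] Nash-implement an optimal level of ambient pollution without knowing preferences, using the measured aggregate emission.

In team problems, Sjöström [10] uses output forecasts for implementation, and Arya, Glover and Hughes [11] use an option to quit. Balanced incentives from richer signals are studied in [12]–[14]. Section VII uses the principle from [12], [13] that it is enough to identify someone who did not deviate. Two-signal monitoring of shared resources appears in the repeated games of [15].

We know of no earlier result that fully implements the optimum of a multi-constraint problem with private utilities and constraints from one deterministic aggregate bit.

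### C. Implementation Techniques

Charging an agent prices named by others goes back to Hurwicz [16] and is used in [1]. Letting one message affect both prices and quantities follows Walker [17]. Rebates that depend only on others' messages follow Groves and Ledyard [18]. Our rule for the fine is a quadratic relative of the integer games in Maskin's theorem [19], and Proposition 1(i) is a monotonicity argument in the style of that paper.

## III. An Example of Inefficiency due to a Fixed Alarm

**Example 1.** Two users choose rates $x_1,x_2\in[0,1]$ on a link of capacity $1$. Their utilities are $3\ln(1+x_1)$ and $2\ln(1+x_2)$. The optimum is $(4/5,1/5)$, with network utility about $2.13$.

Suppose that both users pay a fine of $3$ when $x_1+x_2>1$. The fine exceeds any possible gain, so every split $(t,1-t)$ is an equilibrium. This includes $(0,1)$, whose network utility is about $1.39$. The alarm protects the link but gives nobody a reason to hand capacity to the user who values it more.

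Now let either user move the threshold to $1+z$ by paying $\lambda z$, where $z$ may be negative. She can then change her rate by $z$ without ringing the alarm. A split survives only if each rate maximizes $U_i(x_i)-\lambda x_i$. This forces $\lambda=5/3$ and $(x_1,x_2)=(4/5,1/5)$.

A general mechanism must do more. The designer knows neither the price nor a sufficient fine. She must also exclude equilibria in which the alarm rings or capacity is wasted, and she must compensate providers whose contributions she cannot see.

## IV. The Network Utility Maximization Problem

### A. System Model

*1) Agents.* The agents are $\mathcal I=\{1,\dots,I\}$, with $I\ge2$ and indices taken modulo $I$. Agent $i$ chooses an action $x_i\in\mathcal X_i\subset\mathbb R^{L_i}$. Her payoff is her utility $U_i(x_i)$ minus her tax.

*2) System constraints.* Constraint $n\in\mathcal N=\{1,\dots,N\}$ involves the agents in $\mathcal I_n$. It reads
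$$Y_n(x):=\sum_{i\in\mathcal I_n}h_{i,n}(x_i)\ \trianglelefteq_n\ c_n,$$
where $\trianglelefteq_n$ is either $\le$ or $=$. We call $h_{i,n}(x_i)$ an *influence* and $Y_n(x)$ a *load*. Put $\mathcal N_i=\{n:i\in\mathcal I_n\}$. By adding members with zero influence if necessary, we may assume that $|\mathcal I_n|\ge2$ and $\mathcal N_i\neq\emptyset$.

*3) Information structure.* The designer knows $\mathcal I_n$, $c_n$ and $\trianglelefteq_n$. She does not know $U_i$, $h_{i,n}$ or $\mathcal X_i$, or any bound on them, and she does not see the actions. As in [1, Sec. VII], an agent who is not excluded can perform any $x_i\in\mathcal X_i$ and obtain $U_i(x_i)$, even if a system constraint is violated.

**Assumption 1 (Adjustable Alarm).** The designer can choose set points $\theta\in\mathbb R^N$ as a function of the messages and observe
$$a=\begin{cases}0\ \text{(silent)},&\text{if }Y_n(x)\trianglelefteq_n\theta_n\text{ for all }n,\\ 1\ \text{(ringing)},&\text{otherwise.}\end{cases}$$

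A designer who sees the individual influences, as in [1], can compute this bit.

### B. Network Utility Maximization Formulation

The designer's problem is
$$W^o=\max\Big\{W(x):=\sum_iU_i(x_i)\ :\ x_i\in\mathcal X_i\ \forall i,\quad Y_n(x)\trianglelefteq_nc_n\ \forall n\Big\}.\tag{1}$$

**Assumption 2 (Regularity).** Each $\mathcal X_i$ is compact and contains $0$. The functions $U_i$ and $h_{i,n}$ are continuous, $h_{i,n}(0)=0$, and (1) is feasible.

Let $\bar U_i=\max_{\mathcal X_i}U_i$. Let $\Lambda$ be the set of $\lambda\in\mathbb R^N$ with $\lambda_n\ge0$ for every inequality constraint. Define
$$g_i(\lambda)=\max_{x_i\in\mathcal X_i}\Big[U_i(x_i)-\sum_{n\in\mathcal N_i}\lambda_nh_{i,n}(x_i)\Big],\qquad G(\lambda)=\sum_ig_i(\lambda)+\lambda\cdot c.$$
For $\lambda\in\Lambda$ and feasible $x$,
$$W(x)\le W(x)-\lambda\cdot(Y(x)-c)\le G(\lambda).\tag{2}$$

**Assumption 3 (Supporting Prices).** Some $\lambda\in\Lambda$ satisfies $G(\lambda)=W^o$. We call any such $\lambda$ *supporting*.

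Convexity and Slater's condition, which [1] assumes, imply Assumption 3 [20, Sec. 5.2.3]. If $\lambda$ is supporting and $x^o$ is optimal, both inequalities in (2) are tight. Hence
$$\lambda_n\big(Y_n(x^o)-c_n\big)=0\ \text{ for all }n,\qquad x_i^o\text{ attains }g_i(\lambda)\ \text{ for all }i.\tag{3}$$

### C. Desirable Mechanism Properties

We consider the properties listed in [1], together with a stronger form of balance.

- **(E1) Efficiency:** an equilibrium exists, and every equilibrium solves (1).
- **(E2) Individual rationality:** each agent's equilibrium payoff is at least her payoff outside the system.
- **(E3) Budget balance:** equilibrium taxes sum to zero.
- **(E3+) Balance everywhere:** taxes sum to zero at every strategy profile.
- **(T1) Dynamic stability:** a distributed algorithm converges to an equilibrium.

### D. Conditions and Impossibility Results

*1) Exit.* For (E2) we use Assumptions 4 and 5 of [1].

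**Assumption 4 (Exit).** The designer can confine agent $i$ to
$$\mathcal X_i^{\rm Out}=\{x_i\in\mathcal X_i:h_{i,n}(x_i)\trianglelefteq_n0\ \ \forall n\in\mathcal N_i\},$$
and $0\trianglelefteq_nc_n$ for all $n$.

Our mechanisms offer exit exactly when this assumption is made. In that case, put $V_i=\max_{\mathcal X_i^{\rm Out}}U_i$. Otherwise put $V_i=-\infty$.

*2) Impossibility results.* The limits already appear on one link. A *link instance* has $\mathcal X_i=[0,1]$ and the single constraint $\sum_iAx_i\le1$, where $A\in\{1,2\}$ is unknown to the designer. Its utilities are smooth, strictly increasing and strictly concave.

Consider any deterministic mechanism of the following form. Agents simultaneously choose actions and messages, from arbitrary message spaces. Based on the messages $m$, the designer may exclude any agents, whose actions then become $0$. She obtains a reading $\mu(m,y)$, where $y$ is the vector of individual influences, and sets taxes as a function of $m$ and the reading.

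The monitor is *fixed* if $\mu$ does not depend on $m$. It is *aggregate* if it depends on $y$ only through $\sum_iy_i$. The mechanism *fully implements* if every link instance has a pure equilibrium and all its pure equilibria are efficient.

**Proposition 1.** *For every $I\ge2$, full implementation on link instances is impossible in each of the following cases.*

*(i) The monitor is fixed and has finitely many readings. This includes having no monitor.*

*(ii) The designer observes all actions instead of a reading of the influences.*

*(iii) Property (E3+) holds, and the monitor is aggregate or has at most two readings for each $m$.*

*Proof:* See Appendix A. ∎

## V. The Alarm Mechanism

### A. Key Ideas Behind the Alarm Mechanism

Agents report no loads. They propose prices, transfers and a fine. When the price proposals agree, the set points equal the capacities. An agent who changes her proposal moves the set points, and she pays for the change at her neighbors' prices.

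Each agent is also penalized unless her fine proposal exceeds her neighbor's by a common amount $D\ge0$. This amount is positive if the alarm rings or if the price or transfer proposals disagree. The agents form a ring, so they cannot all exceed their neighbors, even on average. Equilibrium therefore forces $D=0$. The rule gives nobody a reward for an alarm, which matters because anyone can cause one.

### B. The Mechanism and Its Induced Game

Let $\omega(i,n)$ be the member of $\mathcal I_n$ that follows $i$ in cyclic order. Call the smallest member of $\mathcal I_n$ its *leader*. Put $\gamma_{i,n}=1$ for the leader and $\gamma_{i,n}=-1/(|\mathcal I_n|-1)$ for the other members. These weights are nonzero and sum to zero.

**Mechanism 1 (Alarm).**

- **Messages.** Agent $i$ sends $m_i=(p_i,u_i,v_i,f_i,\sigma_i)$. The vector $p_i\in\mathbb R^{\mathcal N_i}$ contains her price proposals. The real numbers $u_i$, $v_i$ and $f_i$ are the transfer she asks from $i-1$, the transfer she offers to $i+1$, and her fine proposal. The flag $\sigma_i=0$ requests exclusion, and $\sigma_i=1$ keeps her connected. If exit is not offered, $\sigma_i=1$.

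- **Set points.**
$$\theta_n=c_n+\sum_{j\in\mathcal I_n}\gamma_{j,n}p_{j,n}.\tag{4}$$

- **Disagreement.** Define $d\ge0$ by
$$d^2=\sum_n\ \sum_{j<k\text{ in }\mathcal I_n}(p_{j,n}-p_{k,n})^2+\sum_j(u_{j+1}-v_j)^2.$$
Put $D=d$ if $a=0$, and $D=1$ otherwise. Let $\rho_i=f_i-f_{i+1}-D$.

- **Taxes.**
$$\Pi_i=\rho_i^2+\begin{cases}u_{i+1}-v_{i-1}+\displaystyle\sum_{n\in\mathcal N_i}p_{\omega(i,n),n}(\theta_n-c_n)-R_i,&a=0,\\[2mm] \sigma_i|f_{i+1}|,&a=1.\end{cases}\tag{5}$$

- **Rebates.** If $I=2$, put $R_i=0$. Otherwise consider the terms
$$\begin{aligned}&(f_j-f_{j+1})^2,\quad u_{j+1}-v_j,\quad I(u_{j+1}-v_j)^2&&(j\in\mathcal I),\\ &I(p_{j,n}-p_{k,n})^2&&(n\in\mathcal N,\ j<k\text{ in }\mathcal I_n),\\ &\gamma_{k,n}\,p_{j,n}(p_{k,n}-p_{j,n})&&(n\in\mathcal N,\ j\ne k\text{ in }\mathcal I_n).\end{aligned}\tag{6}$$
Each term involves two agents. Divide it equally among the other $I-2$ agents, and let $R_i$ be agent $i$'s total share. Thus $R_i$ does not depend on $m_i$.

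**Alarm Game.** Agents simultaneously choose pairs $(x_i,m_i)$ with $x_i\in\mathcal X_i$, and with $x_i\in\mathcal X_i^{\rm Out}$ if $\sigma_i=0$. Agent $i$ receives $U_i(x_i)-\Pi_i$.

Strategy sets are uncoupled, so ordinary Nash equilibrium replaces the generalized equilibrium of [1]. As there, we view an equilibrium as a rest point of an adjustment process.

A *mixed strategy* is a Borel distribution over $(x_i,m_i)$ under which the message has finite second moments. Agents randomize independently. Taxes grow at most quadratically, so expected payoffs are finite. Unless stated otherwise, "equilibrium" includes mixed equilibria.

### C. Equilibrium Analysis

*1) Budget balance.*

**Proposition 2.** *If $I\ge3$, then at every strategy profile $\sum_i\Pi_i=0$ when the alarm is silent, and $\sum_i\Pi_i\ge0$ when it rings.*

*Proof:* When the alarm rings, every tax is nonnegative. When it is silent, $\sum_i(f_i-f_{i+1})=0$ gives
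$$\sum_i\rho_i^2=\sum_i(f_i-f_{i+1})^2+Id^2.$$
The transfers sum to $\sum_j(u_{j+1}-v_j)$. Since $\sum_k\gamma_{k,n}=0$, the charges for constraint $n$ sum to
$$\sum_{j\in\mathcal I_n}p_{j,n}(\theta_n-c_n)=\sum_{j\neq k\text{ in }\mathcal I_n}\gamma_{k,n}\,p_{j,n}(p_{k,n}-p_{j,n}).$$
The total before rebates is therefore the sum of the terms in (6), which is $\sum_iR_i$. ∎

By Proposition 1(iii), a fully implementing mechanism cannot also be balanced after every alarm.

*2) Equilibrium proposals.* A message profile is a *consensus* if $d=0$ and all $f_i$ are equal. The flags are unrestricted. A consensus has common prices $\lambda$, a common fine proposal $F$, and net transfers
$$b_i=u_{i+1}-v_{i-1}=v_i-v_{i-1},\qquad \sum_ib_i=0.$$
Every triple $(\lambda,F,b)$ with $\sum_ib_i=0$ arises in this way, by taking $v_i=u_{i+1}=b_1+\dots+b_i$. At a consensus, $\theta=c$ and all terms in (6) vanish. If the alarm is silent, then $\Pi_i=b_i$.

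**Lemma 1 (Consensus).** *In every equilibrium, the alarm is silent almost surely. The real components of the messages are almost surely constant and form a consensus.*

*Proof:* The proposal $f_i$ does not affect $a$ or $D$, and it enters $\Pi_i$ only through $\rho_i^2$. Adding a constant $\eta$ to $f_i$ changes agent $i$'s expected payoff by $-2\eta\,\mathbb E\rho_i-\eta^2$. Hence $\mathbb E\rho_i=0$. Since $\sum_i\rho_i=-ID$, we get $\mathbb ED=0$. Thus $a=0$ and $d=0$ almost surely.

Each price or transfer proposal now almost surely equals a proposal of another agent. Independent random variables that are almost surely equal are constant.

Finally, $\mathbb Ef_i=\mathbb Ef_{i+1}$, so $\mathbb E\rho_i^2=\operatorname{Var}f_i+\operatorname{Var}f_{i+1}$. Replacing $f_i$ by its mean saves agent $i$ the amount $\operatorname{Var}f_i$, which must therefore be zero. ∎

*3) Agent payoff maximization.*

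**Lemma 2 (Deviations).** *Suppose that agent $i$ alone deviates from a consensus $(\lambda,F,b)$. The set points become $c_n+z_n$ for $n\in\mathcal N_i$ and remain $c_n$ otherwise. Her tax is*
$$\rho_i^2+b_i+\sum_{n\in\mathcal N_i}\lambda_nz_n\ \text{ if silent},\qquad \rho_i^2+\sigma_i|F|\ \text{ if ringing}.\tag{7}$$
*She can obtain any $z\in\mathbb R^{\mathcal N_i}$ and, at the same time, make $\rho_i=0$ at either one prescribed reading.*

*Proof:* By (4), $z_n=\gamma_{i,n}(p_{i,n}-\lambda_n)$, which takes every real value. The quantities $u_{i+1}$, $v_{i-1}$, $p_{\omega(i,n),n}$, $f_{i+1}$ and $R_i=0$ do not depend on her message. This gives (7). Choosing $f_i=F+d$ makes $\rho_i=0$ under silence, and choosing $f_i=F+1$ does so under ringing. ∎

**Lemma 3 (Constructing Equilibria).** *Let $x^o$ be optimal and let $\lambda$ be supporting. Suppose that $\sum_ib_i=0$ and that, for all $i$,*
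$$U_i(x_i^o)-b_i\ \ge\ \max\{V_i,\ \bar U_i-|F|\}.\tag{8}$$
*Then the actions $x^o$ and a consensus $(\lambda,F,b)$, with all agents connected, form a pure equilibrium.*

*Proof:* The alarm is silent, and agent $i$ receives $U_i(x_i^o)-b_i$. By (7) and (8), no deviation that rings the alarm is profitable.

A silent deviation with action $x_i'$ satisfies
$$Y_n(x^o)+h_{i,n}(x_i')-h_{i,n}(x_i^o)\ \trianglelefteq_n\ c_n+z_n\qquad(n\in\mathcal N_i).$$
Multiplying by $\lambda_n$ and using (3) gives $\lambda_nz_n\ge\lambda_n\big(h_{i,n}(x_i')-h_{i,n}(x_i^o)\big)$. By (7) and (3), her payoff is at most
$$g_i(\lambda)+\sum_{n\in\mathcal N_i}\lambda_nh_{i,n}(x_i^o)-b_i=U_i(x_i^o)-b_i.\qquad∎$$

**Theorem 1 (Existence, Efficiency and Full Implementation with One Bit).** *Let $I\ge2$ and let Assumptions 1–3 hold, with or without Assumption 4. The Alarm Game has a pure equilibrium. In every equilibrium, pure or mixed with finite second moments, the following hold almost surely: the alarm is silent, the actions solve (1), and the taxes sum to zero. The common price vector is supporting.*

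*Proof Sketch:* Existence follows from Lemma 3. In any equilibrium, an agent can choose a new action and place the set points at the largest loads that can then occur. The alarm stays silent, and she is paid for any capacity she releases. Summing the resulting inequalities shows that the expected network utility is at least the dual bound $G(\lambda)$. Appendix B gives the full proof. ∎

**Theorem 2 (Individual Rationality and Equilibrium Outcomes).** *Let Assumptions 1–4 hold. In every equilibrium, each agent $i$ receives at least $V_i$ almost surely. A pair $(x,b)$ of actions and taxes is the outcome of a pure equilibrium if and only if*
$$x\text{ solves (1)},\qquad \sum_ib_i=0,\qquad U_i(x_i)-b_i\ge V_i\ \text{ for all }i.$$

*Proof Sketch:* An agent can disconnect, force the alarm to ring, and pay nothing. The converse follows from Lemma 3. Appendix C gives the full proof. ∎

*4) Approximate equilibria.* The next result shows that efficiency does not depend on agents pursuing arbitrarily small gains. A pure profile is an *$\varepsilon$-equilibrium* if no agent can gain more than $\varepsilon$ by deviating. Let
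$$K=\sum_i\sum_{n\in\mathcal N_i}\Big(\max_{\mathcal X_i}h_{i,n}-\min_{\mathcal X_i}h_{i,n}\Big).$$

**Proposition 3.** *Let Assumptions 1 and 2 hold. At every pure $\varepsilon$-equilibrium with $\varepsilon<1$, the alarm is silent and $|\theta_n-c_n|\le\sqrt\varepsilon$ for all $n$. For problem (1) with $c$ replaced by $\theta$, the actions are feasible and within $I\varepsilon+K\sqrt\varepsilon$ of the optimal value.*

*Proof:* See Appendix D. ∎

## VI. Distributed Algorithm to Achieve an Equilibrium

### A. The Iterative Algorithm

In this section, assume as in [1] that each $\mathcal X_i$ is convex and each $U_i$ is strictly concave. Assume also that $h_{i,n}$ is convex for inequality constraints and affine for equality constraints. For $\lambda\in\Lambda$, the maximizer $x_i(\lambda)$ in $g_i(\lambda)$ is then unique. It is continuous in $\lambda$ by the maximum theorem.

Step 1 below is the incremental price update used in [1]. Steps 2–4 turn its output into strategies. As in [1, Sec. VI], agents are assumed to follow the algorithm.

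**Algorithm 1.** Start from any $\lambda\in\Lambda$. In round $k=1,2,\dots$:

1. For $i=1,\dots,I$ in turn, agent $i$ computes $x_i(\lambda)$. She adds $\frac1k\big(h_{i,n}(x_i(\lambda))-c_n/|\mathcal I_n|\big)$ to each $\lambda_n$ with $n\in\mathcal N_i$, projects onto $\Lambda$, and passes the prices on. Call the final vector $\lambda[k]$.
2. Agent $i$ sets $x_i[k]=x_i(\lambda[k])$ and computes
$$\beta_i=\sum_{n\in\mathcal N_i}\lambda_n[k]\big(h_{i,n}(x_i[k])-c_n/|\mathcal I_n|\big).$$
3. By passing a running sum and a running maximum around the ring, the agents set
$$v_i=u_{i+1}=\beta_1+\dots+\beta_i,\qquad f_i=\max_j\big(\bar U_j-U_j(x_j[k])+\beta_j\big),\qquad\sigma_i=1.$$
4. The members of $\mathcal I_n$ compute $r_n=Y_n(x[k])-c_n$, replacing it by its positive part for an inequality constraint. The leader proposes $\lambda_n[k]+r_n$, and the others propose $\lambda_n[k]$.

### B. Convergence Analysis

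**Proposition 4.** *Under Assumptions 1–3 and the convexity conditions above, with or without Assumption 4, the profiles produced by Algorithm 1 converge to a pure equilibrium. The alarm is silent at each of them, and every agent's largest gain from deviating tends to zero.*

*Proof:* See Appendix E. ∎

## VII. The Two-Group Mechanism

### A. Mechanism Design

Fines cannot be returned to an agent who could have caused the alarm. With a third reading, the designer can identify a recipient who could not have caused it by a unilateral deviation.

Let $I\ge3$, and partition the agents into any two nonempty groups $\mathcal G_1,\mathcal G_2$. Put $\mathcal I_n^g=\mathcal I_n\cap\mathcal G_g$. Whenever this set is nonempty, group $g$ has a load $Y_n^g=\sum_{i\in\mathcal I_n^g}h_{i,n}(x_i)$ and a set point $\theta_n^g$. The group *complies* if $Y_n^g\trianglelefteq_n\theta_n^g$ for all such $n$.

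The monitor reads $a=0$ if both groups comply, $a=1$ if group 1 does not comply, and $a=2$ otherwise. Call constraint $n$ *split* if $\mathcal I_n$ meets both groups.

**Mechanism 2 (Two-Group).** Modify Mechanism 1 as follows.

- **Messages and set points.** An unsplit constraint keeps the set point (4) and its charge in (5). For a split constraint, each $i\in\mathcal I_n$ also proposes a share $y_{i,n}\in\mathbb R$ for group 1, and
$$\theta_n^1=\frac1{|\mathcal I_n^1|}\sum_{i\in\mathcal I_n^1}y_{i,n},\qquad\theta_n^2=c_n-\frac1{|\mathcal I_n^2|}\sum_{i\in\mathcal I_n^2}y_{i,n}.$$
Add $\sum_{j<k\text{ in }\mathcal I_n}(y_{j,n}-y_{k,n})^2$ to $d^2$ for each split constraint. As before, $D=d$ if $a=0$, and $D=1$ otherwise.

- **Taxes when $a=0$.** Put $\kappa_{i,n}=1/|\mathcal I_n^1|$ for $i\in\mathcal G_1$ and $\kappa_{i,n}=-1/|\mathcal I_n^2|$ for $i\in\mathcal G_2$. For a split constraint, replace agent $i$'s charge in (5) by
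$$p_{\omega(i,n),n}\,\kappa_{i,n}\big(y_{i,n}-y_{\omega(i,n),n}\big).\tag{9}$$
For that constraint, replace the last line of (6) by the terms (9) and the terms $I(y_{j,n}-y_{k,n})^2$ with $j<k$ in $\mathcal I_n$.

- **Taxes when $a=g\in\{1,2\}$.** Fix a collector $k(g)\notin\mathcal G_g$. For each $j\in\mathcal G_g$, fix an agent $\ell(j)\notin\{j,k(g)\}$. Set
$$\Pi_i=\rho_i^2-(f_{i+1}-f_{i+2})^2+\mathbf 1_{\{i\in\mathcal G_g\}}\,\sigma_i|f_{\ell(i)}|-\mathbf 1_{\{i=k(g)\}}\Big(I+\sum_{j\in\mathcal G_g}\sigma_j|f_{\ell(j)}|\Big).\tag{10}$$

### B. Budget Balance and Full Implementation

**Theorem 3 (Balance Everywhere with Three Readings).** *Let $I\ge3$, let Assumptions 2 and 3 hold, and let the designer have the monitor above. The taxes of Mechanism 2 sum to zero at every strategy profile, and all conclusions of Theorem 1 hold. Under Assumption 4, all conclusions of Theorem 2 hold as well.*

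*Proof:* See Appendix F. ∎

Combining Theorems 1–3 with Proposition 1 answers the question in Section I.

**Corollary 1.** *Let $I\ge3$. Consider deterministic simultaneous-move mechanisms that have a pure equilibrium on every problem satisfying Assumptions 2–4. In the worst case over networks, the least number of monitor readings needed is two for (E1)–(E3), and three for (E1), (E2) and (E3+).*

## VIII. Conclusions

Individual monitoring is not needed for the guarantees of the DeNUM Mechanism. When supporting prices exist and overloads are physically possible, one noiseless adjustable alarm yields full implementation and budget balance. An exit option adds individual rationality. With at least three agents, a third reading gives balance at every profile. We have not treated noisy alarms, correlated equilibria, collusion, or balance off equilibrium for two agents.

## Appendix: Proofs

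### A. Proof of Proposition 1

Suppose that a mechanism fully implements. Take $A=1$ and $U_i(t)=\ln(1+t)$ for all $i$. Let $(x^*,m^*)$ be a pure equilibrium. By efficiency, nobody is excluded and $x_i^*=1/I$.

*(i)* For $t\in[0,1]$, let $\phi(t)$ list the readings $\mu(t,y_{-1})$ for all $y_{-1}\in\{0,1/I\}^{I-1}$. The map $\phi$ has finitely many nonempty level sets. Let $\Xi$ consist of their suprema together with $0$ and $1/I$, and put
$$\tilde U_1(t)=U_1(t)+\eta\prod_{\xi\in\Xi}(t-\xi).$$
For small $\eta>0$, this function is strictly increasing and strictly concave on $[0,1]$. It agrees with $U_1$ on $\Xi$. Since $1/I$ is a simple root of the product, $\tilde U_1'(1/I)\ne U_2'(1/I)$. Thus $x^*$ is inefficient when $\tilde U_1$ replaces $U_1$.

We show that $(x^*,m^*)$ remains an equilibrium. The other agents' payoffs are unchanged, and so is agent 1's equilibrium payoff $J^*$. A deviation that excludes her has the same payoff as before, because $0\in\Xi$.

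Consider any other deviation $(t,m_1)$, and let $\pi$ be its tax. The messages determine who is excluded. Hence every $t'$ with $\phi(t')=\phi(t)$ gives the same tax $\pi$ under $m_1$, and so $U_1(t')-\pi\le J^*$. Let $\xi$ be the supremum of these $t'$. By monotonicity and continuity,
$$\tilde U_1(t)-\pi\le\tilde U_1(\xi)-\pi=U_1(\xi)-\pi\le J^*.$$
We have found an inefficient equilibrium, a contradiction.

*(ii)* Changing $A$ to $2$ leaves the game unchanged, so $(x^*,m^*)$ remains an equilibrium. Its actions are now infeasible.

*(iii)* Let agent $i$ raise her action to $1$ and keep her message. Call the resulting reading $r_i$. Her utility rises strictly, so her tax at $(m^*,r_i)$ must strictly exceed her equilibrium tax. In particular, $r_i$ differs from the equilibrium reading.

If the monitor is aggregate, all $r_i$ coincide because the deviations produce the same total. If it has two readings, they coincide because only one other reading exists. At this common reading every agent pays strictly more than in equilibrium. The taxes cannot sum to zero at both readings. ∎

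### B. Proof of Theorem 1

*1) Existence.* Take an optimal $x^o$ and a supporting $\lambda$. If exit is not offered, put $b=0$.

If exit is offered, every profile in $\prod_i\mathcal X_i^{\rm Out}$ is feasible by Assumption 4. Hence $\sum_jV_j\le W^o$. Put
$$b_i=U_i(x_i^o)-V_i-\frac1I\Big(W^o-\sum_jV_j\Big).$$
In both cases $\sum_ib_i=0$, and (8) holds for large $F$. Lemma 3 applies.

*2) Efficiency.* Fix an equilibrium. By Lemma 1, its messages form a constant consensus $(\lambda,F,b)$ and the alarm is silent almost surely. Therefore $x$ is almost surely feasible, and the taxes are $b$, which sum to zero.

Actions may still be random. Define
$$H_{j,n}=\operatorname*{ess\,sup}h_{j,n}(x_j),\qquad s_n=c_n-\sum_{j\in\mathcal I_n}H_{j,n}.$$
For an inequality constraint, independence gives $\operatorname{ess\,sup}Y_n=\sum_jH_{j,n}$, so $s_n\ge0$. For an equality constraint, $0=\operatorname{Var}Y_n=\sum_j\operatorname{Var}h_{j,n}(x_j)$. In that case $h_{j,n}(x_j)=H_{j,n}$ almost surely, and $s_n=0$.

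Let agent $i$ connect, choose any $x_i'\in\mathcal X_i$, and use Lemma 2 to set
$$z_n=h_{i,n}(x_i')-H_{i,n}-s_n\qquad(n\in\mathcal N_i).$$
The new set point of constraint $n\in\mathcal N_i$ is $h_{i,n}(x_i')+\sum_{j\in\mathcal I_n\setminus\{i\}}H_{j,n}$. The other constraints are unaffected. The alarm is therefore silent almost surely, and she can make $\rho_i=0$. Her payoff is
$$U_i(x_i')-b_i-\sum_{n\in\mathcal N_i}\lambda_nz_n.$$

For an inequality constraint, she can increase $z_n$ without bound and keep the alarm silent. Her equilibrium payoff is finite, so $\lambda_n\ge0$. Thus $\lambda\in\Lambda$, and $\lambda_ns_n\ge0$ for all $n$.

No deviation above is profitable. Maximizing over $x_i'$ gives
$$\mathbb EU_i(x_i)\ge g_i(\lambda)+\sum_{n\in\mathcal N_i}\lambda_n(H_{i,n}+s_n).\tag{11}$$
Summing over $i$ and using (2), we obtain
$$\mathbb EW(x)\ge G(\lambda)+\sum_n(|\mathcal I_n|-1)\lambda_ns_n\ge G(\lambda)\ge W^o.$$
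Feasibility gives $W(x)\le W^o$ almost surely. Hence $W(x)=W^o$ almost surely, and $G(\lambda)=W^o$. ∎

### C. Proof of Theorem 2

Fix an equilibrium with consensus $(\lambda,F,b)$. Agent $i$ can set $\sigma_i=0$ and choose her best action in $\mathcal X_i^{\rm Out}$. Loads are bounded, so a sufficiently negative $z_n$ for one $n\in\mathcal N_i$ makes the alarm ring for all actions of the others. With $f_i=F+1$, her tax in (7) is zero and her payoff is $V_i$.

Her equilibrium payoff is almost surely $U_i(x_i)-b_i$, which depends only on her own randomization. If it were below $V_i$ with positive probability, she would gain by using this deviation on that event. This proves the first claim.

Together with Theorem 1, it also proves that the three stated conditions are necessary. They are sufficient by Lemma 3 with $F$ large. ∎

### D. Proof of Proposition 3

Agent $i$ can remove $\rho_i^2$ from her tax by changing only $f_i$, so $|\rho_i|\le\sqrt\varepsilon$. Hence $D=-\frac1I\sum_i\rho_i\le\sqrt\varepsilon<1$. The alarm is silent and $d\le\sqrt\varepsilon$. Any two price proposals for a constraint differ by at most $\sqrt\varepsilon$, so (4) gives $|\theta_n-c_n|\le\sqrt\varepsilon$.

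Put $q_{i,n}=p_{\omega(i,n),n}$. Agent $i$ can connect, shift her set points by any vector $z$, and reset $f_i$. If the alarm stays silent, her tax rises by at most $\sum_nq_{i,n}z_n$. Letting $z_n\to\infty$ shows that $q_{i,n}\ge0$ for inequality constraints. Thus $\lambda_n=\min_{i\in\mathcal I_n}q_{i,n}$ defines a vector in $\Lambda$, and $0\le q_{i,n}-\lambda_n\le\sqrt\varepsilon$.

Let $x'$ be feasible for capacities $\theta$. Put
$$\Delta_{i,n}=h_{i,n}(x_i')-h_{i,n}(x_i),\qquad s_n=\theta_n-Y_n(x).$$
Here $s_n\ge0$, and $s_n=0$ for equality constraints. Agent $i$'s deviation to $x_i'$ with $z_n=\Delta_{i,n}-s_n/|\mathcal I_n|$ is silent. Therefore
$$U_i(x_i')-U_i(x_i)\le\varepsilon+\sum_{n\in\mathcal N_i}\Big[\lambda_n\Big(\Delta_{i,n}-\frac{s_n}{|\mathcal I_n|}\Big)+\sqrt\varepsilon\,|\Delta_{i,n}|\Big].$$
Summing over $i$ gives
$$W(x')-W(x)\le I\varepsilon+\lambda\cdot(Y(x')-\theta)+K\sqrt\varepsilon\le I\varepsilon+K\sqrt\varepsilon.\qquad∎$$

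### E. Proof of Proposition 4

We use the following theorem of Nedić and Bertsekas [21]. Let finitely many convex functions on $\mathbb R^N$ have bounded subgradients, and let their sum attain its minimum on a closed convex set. If the positive step sizes satisfy $\sum_k\alpha_k=\infty$ and $\sum_k\alpha_k^2<\infty$, then the cyclic incremental projected subgradient method converges to a minimizer.

Step 1 is this method for the functions $g_i(\lambda)+\sum_{n\in\mathcal N_i}\lambda_nc_n/|\mathcal I_n|$ on $\Lambda$. They are maxima of affine functions with bounded slopes, and their sum is $G$. Hence $\lambda[k]$ converges to a supporting vector $\lambda^o$. By continuity and (3), $x[k]$ converges to the optimum $x^o$.

It follows that $r_n\to0$ and that $\beta_i$ converges to some $b_i$, with $\sum_ib_i=0$ by (3). The messages converge to a consensus $(\lambda^o,F,b)$ with $F\ge\bar U_i-U_i(x_i^o)+b_i$ for all $i$. If exit is offered, then
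$$U_i(x_i^o)-b_i=g_i(\lambda^o)+\sum_{n\in\mathcal N_i}\frac{\lambda_n^oc_n}{|\mathcal I_n|}\ge V_i,$$
because $\lambda_n^oc_n\ge0$ and $\lambda_n^oh_{i,n}\le0$ on $\mathcal X_i^{\rm Out}$. Thus (8) holds, and the limit is an equilibrium by Lemma 3.

In round $k$ we have $\theta_n=c_n+r_n$, so the alarm is silent. The silent branch of (5) is continuous, so agent $i$'s payoff tends to $U_i(x_i^o)-b_i$.

A ringing deviation yields at most $\max\{V_i,\bar U_i-|f_{i+1}|\}$. By (8), the limit of this bound is at most $U_i(x_i^o)-b_i$. All price proposals for inequality constraints are nonnegative, so a silent deviation yields at most
$$\max_{x_i'\in\mathcal X_i}\Big[U_i(x_i')-\sum_{n\in\mathcal N_i}p_{\omega(i,n),n}\big(Y_n(x_i',x_{-i}[k])-c_n\big)\Big]-u_{i+1}+v_{i-1}+R_i.$$
The bracket converges uniformly on $\mathcal X_i$. By (3), this bound tends to $U_i(x_i^o)-b_i$. ∎

### F. Proof of Theorem 3

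*1) Balance.* Each term (9) involves two agents and vanishes when $d=0$. At reading $0$, the calculation in Proposition 2 shows that the taxes before rebates sum to the terms in the modified list (6). The taxes therefore sum to zero.

At a reading $g\ne0$, we have $\sum_i\rho_i^2=\sum_i(f_i-f_{i+1})^2+I$. In the sum of (10), the squared differences cancel, and the collector receives $I$ and all the fines. The sum is again zero.

*2) Consensus.* In (10), the proposal $f_i$ enters $\Pi_i$ only through $\rho_i^2$. This holds because $i\notin\{i+1,i+2\}$, $\ell(i)\ne i$, and $\ell(j)\neq k(g)$ for $j\in\mathcal G_g$. The same is true at reading $0$. The proof of Lemma 1 therefore applies, and it also makes the shares for each split constraint equal to a constant $y_n$. At a consensus, $\sum_g\theta_n^g=c_n$, where the sum is over groups that meet $\mathcal I_n$. Reading $0$ thus implies feasibility.

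*3) Deviations.* Start from a consensus at which the reading is almost surely $0$, and let $i\in\mathcal G_g$ deviate. The other group's loads and set points do not depend on her strategy. The new reading is therefore almost surely $0$ or $g$, so she is not the collector.

She shifts $\theta_n^g$ by $z_n=\kappa_{i,n}(y_{i,n}-y_n)$ for a split constraint, and by $z_n=\gamma_{i,n}(p_{i,n}-\lambda_n)$ otherwise. Every $z$ is attainable. By (9) and (10), her tax is exactly (7). Thus Lemma 2 holds at such profiles, with her group's set points in place of $c$.

*4) Existence.* Given $x^o$, $\lambda$, $F$ and $b$ as in Lemma 3, choose $y_n=Y_n^1(x^o)$ for every split constraint. Each difference $\theta_n^g-Y_n^g(x^o)$ is either $0$ or $c_n-Y_n(x^o)$. Both groups comply, and (3) gives $\lambda_n\big(\theta_n^g-Y_n^g(x^o)\big)=0$.

A deviation with reading $0$ hence satisfies $\lambda_nz_n\ge\lambda_n\big(h_{i,n}(x_i')-h_{i,n}(x_i^o)\big)$. The rest of the proof of Lemma 3 applies unchanged. Appendix B supplies suitable $b$ and $F$.

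*5) Efficiency.* Define $H_{j,n}$ as in Appendix B, and put $s_n^g=\theta_n^g-\sum_{j\in\mathcal I_n^g}H_{j,n}$. Independence gives $s_n^g\ge0$, with $s_n^g=0$ for equality constraints. The deviations of Appendix B, made within each agent's own group, give $\lambda\in\Lambda$ and (11) with $s_n^g$ in place of $s_n$. Summing and using $\sum_g\theta_n^g=c_n$ yields
$$\mathbb EW(x)\ge G(\lambda)+\sum_n\ \sum_{g:\,\mathcal I_n^g\neq\emptyset}(|\mathcal I_n^g|-1)\lambda_ns_n^g\ge G(\lambda)\ge W^o.$$
Since $x$ is feasible almost surely, it is optimal almost surely, and $\lambda$ is supporting.

*6) Individual rationality.* An agent can disconnect and lower one of her group's set points until the group cannot comply. By step 3, she can then pay zero and receive $V_i$. The argument of Appendix C completes the proof. ∎

## References

[1] M. Zhang and J. Huang, "Efficient network sharing with asymmetric constraint information," arXiv:1901.10388, 2019.

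[2] A. Sinha and A. Anastasopoulos, "A general mechanism design methodology for social utility maximization with linear constraints," arXiv:1503.02240, 2015.

[3] N. Heydaribeni and A. Anastasopoulos, "Distributed mechanism design for network resource allocation problems," arXiv:1904.01222, 2019.

[4] S. Garjani, M. Shokri, and H. Kebriaei, "A systematic approach to mechanism design with stochastic dynamic stability," arXiv:2608.29130, 2026.

[5] J. Duggan and J. Roberts, "Implementing the efficient allocation of pollution," *American Economic Review*, vol. 92, 2002.

[6] M. Zhang and D. Vasal, "Mechanism design for large scale network utility maximization," arXiv:2003.04263, 2020.

[7] B. Holmström, "Moral hazard in teams," *Bell Journal of Economics*, vol. 13, 1982.

[8] K. Segerson, "Uncertainty and incentives for nonpoint pollution control," *Journal of Environmental Economics and Management*, vol. 15, 1988.

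[9] C. Figuières and M. Willinger, "Regulating ambient pollution when social costs are unknown," working paper, hal-02803689, 2012.

[10] T. Sjöström, "Implementation and information in teams," *Economic Design*, vol. 1, 1996.

[11] A. Arya, J. Glover, and J. S. Hughes, "Implementing coordinated team play," *Journal of Economic Theory*, vol. 74, 1997.

[12] P. Legros and S. A. Matthews, "Efficient and nearly-efficient partnerships," *Review of Economic Studies*, vol. 60, 1993.

[13] D. Rahman and I. Obara, "Mediated partnerships," *Econometrica*, vol. 78, 2010.

[14] M. Battaglini, "Joint production in teams," *Journal of Economic Theory*, vol. 130, 2006.

[15] M. van der Schaar, Y. Xiao, and W. Zame, "Designing efficient resource sharing for impatient players using limited monitoring," arXiv:1309.0262, 2013.

[16] L. Hurwicz, "Outcome functions yielding Walrasian and Lindahl allocations at Nash equilibrium points," *Review of Economic Studies*, vol. 46, 1979.

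[17] M. Walker, "A simple incentive compatible scheme for attaining Lindahl allocations," *Econometrica*, vol. 49, 1981.

[18] T. Groves and J. Ledyard, "Optimal allocation of public goods: A solution to the 'free rider' problem," *Econometrica*, vol. 45, 1977.

[19] E. Maskin, "Nash equilibrium and welfare optimality," *Review of Economic Studies*, vol. 66, 1999.

[20] S. Boyd and L. Vandenberghe, *Convex Optimization*. Cambridge University Press, 2004.

[21] A. Nedić and D. P. Bertsekas, "Incremental subgradient methods for nondifferentiable optimization," *SIAM Journal on Optimization*, vol. 12, 2001.
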